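\documentclass[12pt]{article}

\usepackage{amsmath, amsthm, amsfonts, amssymb, enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\HH{\mathcal{H}}
\def\eps{\varepsilon}
\DeclareMathOperator{\reach}{reach}

\begin{document}

\title{Explaining the Most Robust Classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We ask for which radius $\rho$ a binary classifier that is optimal against euclidean attacks of size $\eps$ can be chosen so that both labels are unions of balls of radius $\rho$. Such a classifier has a decision boundary of curvature at most $1/\rho$, and $\rho=\eps$ is known to be impossible. We prove that $\rho=c\eps$, with $c$ independent of the dimension, is attainable for every training set of at most $\exp(cn/\log n)$ points in $\RR^n$. For arbitrary distributions, the best radius in the plane is exactly $(\sqrt2-1)\eps$. In $\RR^n$ we attain $c\eps/(\sqrt n\log n)$, which is optimal up to the logarithm among classifiers that keep the coordinate reflection symmetries of the data.
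\end{abstract}

\section{Introduction}

Adversarial training seeks a classifier whose predictions survive every perturbation of size less than $\eps$. One expects this demand to smooth the decision boundary. The problem usually has many solutions, some of them very rough, so the question is how regular the best solution is.

Awasthi, Frank and Mohri \cite{AFM} and Bungert, Garc\'ia Trillos and Murray \cite{BGM} find optimal classifiers with tangent balls of radius $\eps$ on one side of the boundary. On the real line both sides can be served at once \cite{Fr24}, but an example in \cite{BGM} shows that this fails in the plane. The two-sided result of \cite{BGM} is that some optimal boundary is of class $C^{1,1/3}$. Its authors leave the sharp regularity open and point to $C^{1,1}$ as the most one can expect. Ilmanen's interposition lemma \cite{Il93, FZ10}, from another field, places a $C^{1,1}$ hypersurface between two sets, but it does so by selecting a regular value and yields no bound on the curvature. The problem that remains is whether $\eps$ controls the curvature on both sides, and at what cost in the dimension.

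Here we approach this problem through the theory of explanations of Mullins \cite{Mu19}. There a prediction is explained by a ball which contains the observation, need not be centered at it, and lies in its label. By passing to limits of such balls, Mullins shows that arbitrarily large explanations force a hyperplane. At a finite radius the same idea forces bounded curvature, so we may look for balls instead of estimating derivatives. Finite families of balls can be carried from one space to another, and this leads to our main result: for training sets of up to nearly exponential size, some optimal classifier has curvature $O(1/\eps)$, with no dependence on the dimension.

Section \ref{s:formal} reduces adversarial training to a separation problem, and Section \ref{s:coverage} relates coverage to curvature and states the results. Section \ref{s:plane} finds the exact constant in the plane. Section \ref{s:general} treats arbitrary distributions, and Section \ref{s:finite} builds on it to remove the dimension for finite training sets. Section \ref{s:limits} shows what cannot be improved, and Section \ref{s:conclusion} records what is left open.

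\section{A Formal Approach to Robust Classifiers} \label{s:formal}

Throughout, $n\ge2$, balls are open and euclidean, and $c,C$ denote positive absolute constants whose values may change. We write $d_F$ for the distance to a set $F$, and $F^t=\{d_F<t\}$.

A \emph{data distribution} is a pair of finite Borel measures $\mu_0,\mu_1$ on $\RR^n$, one for each class. The \emph{adversarial risk} of predicting class $1$ on a Borel set $A$ is
\[ \mu_1\big((\RR^n\setminus A)^\eps\big)+\mu_0(A^\eps). \]
This risk has a minimizer \cite{BGM}.

Adapting \cite{Mu19}, by a \emph{classifier} we mean a partition $\{M,N,\Sigma\}$ of $\RR^n$ in which the \emph{labels} $M,N$ are open, possibly empty, and $\Sigma$ is the boundary of each. It is \emph{optimal} if $M$ minimizes the adversarial risk among all Borel sets. It is \emph{$\rho$-covered} if both labels are unions of balls of radius $\rho$, so that its pointwise coverage is at least $\rho$. This property persists when $\rho$ is decreased.

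Let us scale so that $\eps=1$. Given a minimizer $A$, let $F$ consist of the points $x$ in the support of $\mu_1$ with $B(x,1)\subset A$, and $G$ of the points $x$ in the support of $\mu_0$ with $B(x,1)\cap A=\emptyset$. If either set is empty, a constant prediction is optimal. Otherwise $(F,G)$ is an \emph{admissible pair}: two non-empty closed sets at distance at least $2$. We say that a classifier \emph{separates} the pair if $F^1\subset M$ and $G^1\subset N$. Such a classifier is robust at every data point where $A$ is, so it is optimal. Our task is therefore to separate admissible pairs by $\rho$-covered classifiers. Note that $F^1$ and $G^1$ may touch.

\section{Regularity by Pointwise Coverage} \label{s:coverage}

Our first lemma is the limiting argument of \cite{Mu19} at a finite radius. That two-sided tangent balls give $C^{1,1}$ regularity is well known \cite{LP20}; we include the proof for its constants. Let $s$ denote the signed distance to $\Sigma$, positive on $M$. It is $1$-Lipschitz.

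\begin{lem} \label{l:tangent}
  Let $\{M,N,\Sigma\}$ be $\rho$-covered. There is a $1/\rho$-Lipschitz unit vector field $\nu$ on $\Sigma$ with
  \begin{equation} \label{e:balls}
    B(x+\rho\nu(x),\rho)\subset M, \qquad B(x-\rho\nu(x),\rho)\subset N .
  \end{equation}
  Each $y$ with $|s(y)|<\rho$ has a unique nearest point $x\in\Sigma$, and $y=x+s(y)\nu(x)$ and $\nabla s(y)=\nu(x)$. On $\{|s|\le\rho/2\}$, $\nabla s$ is $4/\rho$-Lipschitz. In particular, $\Sigma$ is a $C^{1,1}$ hypersurface.
\end{lem}

\begin{proof}
  Let $x\in\Sigma$. Take balls of radius $\rho$ in $M$ containing points that tend to $x$, and let $z$ be a limit point of their centers. Then $B(z,\rho)\subset M$ and $|z-x|=\rho$. The same holds for $N$. Disjoint balls with a common boundary point are tangent there, which gives \eqref{e:balls}. For $x,x'\in\Sigma$ with normals $\nu,\nu'$, disjointness gives $|x-x'\pm\rho(\nu+\nu')|\ge2\rho$. Adding the squares yields $|x-x'|\ge\rho|\nu-\nu'|$.

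  Let $x\in\Sigma$ be nearest to $y$. The ball $B(y,|s(y)|)$ lies in one label, so tangency forces $y=x+s(y)\nu(x)$. If $|s(y)|<\rho$, its closure meets $\Sigma$ only at $x$ by \eqref{e:balls}. Moreover, $\rho-|z-x-\rho\nu|\le s(z)\le|z-x+\rho\nu|-\rho$ with equality at $z=y$, so $\nabla s(y)=\nu(x)$. If $|s(y)|,|s(y')|\le\rho/2$, then $|x-x'|\le2|y-y'|+\frac12|x-x'|$, which gives the last bound.
\end{proof}

Conversely, suppose that $M,N$ are disjoint open sets and that every point outside them has two balls as in \eqref{e:balls}. Then they are the labels of a $\rho$-covered classifier: by tangency, a point with $0<|s|<\rho$ lies in one of these balls, and a point with $|s|\ge\rho$ is the center of its own. We will obtain the balls in two ways.

\begin{lem} \label{l:level}
  Let $w:\RR^n\to\RR$ be continuous. Suppose that for each zero $x$ of $w$ we have $\nabla w(x)\ne0$, and $\nabla w$ exists and is $|\nabla w(x)|/\rho$-Lipschitz on $B(x,2\rho)$. Then $\{w>0\}$ and $\{w<0\}$ are the labels of a $\rho$-covered classifier.
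\end{lem}

\begin{proof}
  Put $\nu=\nabla w(x)/|\nabla w(x)|$. For $|z|<2\rho$, the number $w(x+z)/|\nabla w(x)|$ differs from $\langle\nu,z\rangle$ by at most $|z|^2/(2\rho)$. This gives \eqref{e:balls}.
\end{proof}

For a closed set $Y$ and $y\in Y$, let $\reach(Y,y)$ be the distance from $y$ to the set of points that have more than one nearest point in $Y$. We use the following consequence of \cite[Theorem 4.8(6)]{Fe59}. If $y$ is a nearest point of $Y$ to $y+t_0e$, where $|e|=1$ and $t_0>0$, then
\begin{equation} \label{e:federer}
  B(y+te,t)\cap Y=\emptyset \quad\text{for all finite } t\le\reach(Y,y).
\end{equation}
Observe also that if a point at distance $d$ from $Y$ has two nearest points $2\ell$ apart, then their midpoint $x$ satisfies
\begin{equation} \label{e:mid}
  d_Y(x)\ge d-\sqrt{d^2-\ell^2}\ge \ell^2/(2d).
\end{equation}

\begin{lem} \label{l:reach}
  Let $(F,G)$ be admissible and $0<\rho<1$. Let $Y$ be a closed set that contains $\{d_G\le1-\rho\}$ and misses $F^{1+\rho}$. If every point of $Y^{2\rho}$ has a unique nearest point in $Y$, then a $\rho$-covered classifier separates $(F,G)$.
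\end{lem}

\begin{proof}
  Put $M=\{d_Y>\rho\}\supset F^1$ and $N=\{d_Y<\rho\}\supset G^1$. If $d_Y(x)=\rho$, write $x=y+\rho e$ with $y\in Y$ and $|e|=1$. Then $B(y,\rho)\subset N$, and $B(y+2\rho e,\rho)\subset M$ by \eqref{e:federer}.
\end{proof}

We can now state our results.

\begin{thm} \label{t:main}
  There is an absolute constant $c>0$ such that, for every $\eps>0$ and every data distribution on $\RR^n$, some optimal classifier is $\rho$-covered, where
  \begin{enumerate}[(a)]
    \item $\rho=c\eps$ if the distribution is supported on at most $\exp(cn/\log n)$ points;
    \item $\rho=(\sqrt2-1)\eps$ if $n=2$, and no larger constant is possible;
    \item $\rho=c\eps/(\sqrt n\log n)$ in all cases.
  \end{enumerate}
  Its decision boundary is therefore of class $C^{1,1}$, with a $1/\rho$-Lipschitz unit normal.
\end{thm}

Part (a) assumes nothing about the diameter, spacing or position of the points.

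\section{Planar Classifiers} \label{s:plane}

Fix an admissible pair in $\RR^2$, and put $\rho=\sqrt2-1$ and $k=2\rho$. An \emph{edge} is a segment, possibly a single point, joining two points of $F$ at distance less than $2\sqrt2$. Let $\Gamma$ be the union of the edges. A \emph{piece} is either a disc $B(a,\sqrt2)$ with $a\in F$ or the neighborhood $e^k$ of an edge $e$. Its \emph{core} is $\{a\}$ or $e$, respectively. Let $\Omega$ be the union of the pieces. The following lemma, in the spirit of the study of planar Rips complexes in \cite{CDEG}, says that overlaps of pieces create no new loops.

\begin{lem} \label{l:pieces}
  If two pieces meet, then their union contains a segment that joins their cores and is homotopic in $\Omega$, with fixed endpoints, to a path in $\Gamma$.
\end{lem}

\begin{proof}
  This is clear if the cores meet, or if both pieces are discs, since then the centers span an edge. Otherwise the distance $b$ between the cores is less than $\sqrt2+k$. The distance between disjoint segments in the plane is attained at an endpoint of one of them. So $b=|a-p|$, with $a\in F$ in one core and $p$ in the other, and $[a,p]$ lies in the union of the two pieces. If $p\in F$, then $[a,p]$ is an edge.

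  If not, $[a,p]$ is perpendicular to the core through $p$. Let $a'$ be the endpoint of that core nearer to $p$, so that $h=|p-a'|<\sqrt2$. Since $|a-a'|^2<2+(\sqrt2+k)^2<8$, the segment $[a,a']$ is an edge. A point of the right triangle $apa'$ is either at distance less than $k$ from $[p,a']$, or at distance at most $(b-k)h/\sqrt{b^2+h^2}$ from $[a,a']$. For $b\ge k$ the last expression increases with $b$ and $h$, so it is less than $2/\sqrt7<k$. Hence the triangle lies in $\Omega$, and $[a,p]$ is homotopic to $[a,a']\cup[a',p]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(b)]
  We apply Lemma \ref{l:reach} to $Y=\RR^2\setminus\Omega$, which misses $F^{1+\rho}$. For $g\in G$ and an edge $[a,a']$,
  \[ |g-(1-t)a-ta'|^2\ge4-t(1-t)|a-a'|^2\ge2 \qquad (0\le t\le 1). \]
  As $2-\sqrt2=\sqrt2-k=1-\rho$, the set $Y$ contains $\{d_G\le1-\rho\}$.

  Suppose that a point $w$ with $d=d_Y(w)<k$ has two nearest points in $Y$. Use a complex coordinate in which they are $\pm\ell$, where $0<\ell\le d$. The chord $I=[-\ell,\ell]$ misses $\Gamma$, since $\Gamma^k\subset\Omega$. The principal argument $\vartheta(z)$ of $(z-\ell)/(z+\ell)$ is continuous off $I$ and jumps by $2\pi$ across $I$. Each piece is convex and omits $\pm\ell$, so it carries a continuous branch of this argument that equals $\vartheta$ on its core. The union of two pieces that meet is simply connected, and Lemma \ref{l:pieces} shows that the branch on one continues to the branch on the other. We obtain a continuous branch $\Theta$ on all of $\Omega$.

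  Choose $t$ with $k-\sqrt{k^2-\ell^2}<t<d-\sqrt{d^2-\ell^2}$. Then $[-it,it]\subset B(w,d)\subset\Omega$. The point $-it$ lies in a disc $B(p,r)$ inside some piece, with $p$ in the core and $r\ge k$. Suppose that $[p,-it]$ meets $I$. Then $\operatorname{Im}p\ge0$, and the disc meets the real axis in a subinterval of $I$, so $\operatorname{Im}p\ge\sqrt{r^2-\ell^2}$. This gives $t<r-\sqrt{r^2-\ell^2}\le k-\sqrt{k^2-\ell^2}$, which is false. Hence $\Theta=\vartheta$ at $-it$, and likewise at $it$. By continuity they agree on $[-it,it]\setminus\{0\}$, contradicting the jump of $\vartheta$. Thus Lemma \ref{l:reach} applies.

  For sharpness, put equal masses on $F=\{(\pm\sqrt2,0)\}$ and $G=\{(0,\pm\sqrt2)\}$, an example of the kind used in \cite{BGM}. The least risk is zero, so an optimal classifier has $s\ge1$ on $F$ and $s\le-1$ on $G$. Thus $|s(0)|\le\sqrt2-1$. Suppose it is $\rho'$-covered with $\sqrt2-1<\rho'\le1$. By Lemma \ref{l:tangent}, there are a unit vector $\nu$ and $\alpha,\beta>0$ with $\alpha+\beta=2\rho'$, $s(-\alpha\nu)=-\rho'$ and $s(\beta\nu)=\rho'$. Then
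  \[ \alpha^2+2-2\sqrt2\,\alpha|\nu_1|=d_F(-\alpha\nu)^2\ge(1+\rho')^2>2, \]
  so $2\sqrt2|\nu_1|<\alpha$. Likewise $2\sqrt2|\nu_2|<\beta$. Adding gives $2\sqrt2<2\rho'\le2$, a contradiction.
\end{proof}

\section{Arbitrary Distributions} \label{s:general}

Theorem \ref{t:main}(c) rests on four lemmas. The first separates an admissible pair by the zero set of a function, which can be singular only where there is room to repair it. The second approximates a function by one that is locally monotone in each coordinate. The third shows that gaussian smoothing of a monotone set has small curvature, and the fourth combines the second and third to make the repair.

The first lemma is a form of Ilmanen's lemma \cite{Il93, FZ10}, proved through the regularity of convex envelopes \cite{KK01}. Call a function \emph{$L$-smooth} if its gradient is bounded by $L$ and is $L$-Lipschitz.

\begin{lem} \label{l:ilmanen}
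  For every admissible pair there is a $C$-smooth $u:\RR^n\to[-1,1]$ with $u=1$ on $F$, $u>0$ on $F^1$, $u=-1$ on $G$ and $u<0$ on $G^1$. Moreover, $|u|\ge1/8$ at every point of $F^1\cup G^1$ where $|\nabla u|\le1$.
\end{lem}

\begin{proof}
  Enlarge $G$ to $\{d_F\ge2\}$. Since $d_F^2+d_G^2\ge2$, the convex function $1-d_F^2+|x|^2$ lies below $\psi=d_G^2-1+|x|^2$. Write the convex envelope of $\psi$ as $u_0+|x|^2$, so that $1-d_F^2\le u_0\le d_G^2-1$. We have $\psi(x+z)+\psi(x-z)-2\psi(x)\le4|z|^2$. The envelope inherits this bound, by translating all the points of a convex combination. So both $|x|^2\pm u_0$ are convex, and hence $\nabla u_0$ exists and is $2$-Lipschitz.

  Let $a\in F$ be nearest to $x$, and put $d=d_F(x)$ and $p=\nabla u_0(x)$. For all $z$ we have $1-|x+z-a|^2\le u_0(x)+\langle p,z\rangle+|z|^2$. Optimizing over $z$ gives
  \[ u_0(x)\ge1-d^2+(2d-|p|)^2/8 . \]
  If $d<1$ and $|p|\le1$, the right side is at least $1/8$. The same argument applies to $-u_0$ and $G$. If $|u_0(x)|<1$, then $x\notin G$, so $d<2$ and the inequality gives $|p|<10$. Now compose $u_0$ with a fixed smooth, odd, non-decreasing function that is the identity on $[0,1/2]$ and equals $1$ on $[1,\infty)$.
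\end{proof}

\begin{lem} \label{l:stairs}
  Let $h$ be $1$-smooth and $\delta>0$. There are a continuous $v:\RR^n\to\RR$ and an $8$-Lipschitz $q:\RR^n\to\RR^n$ with $|v-h|\le\delta\sqrt n+\delta^2n$ and $|q-\nabla h|\le\delta\sqrt n$, $|q|\le1$, such that the following holds. For every closed axis-parallel cube $W$ of side $\delta/4$ there are signs $\varsigma_1,\dots,\varsigma_n$ for which
  \begin{enumerate}[(i)]
    \item $v$ is non-decreasing on $W$ in the direction $\varsigma_ie_i$;
    \item if $x\in W$ and $\varsigma_iq_i(x)\le-\delta$, then $v$ is constant on $W\cap(x+\RR e_i)$.
  \end{enumerate}
\end{lem}

\begin{proof}
  Define intervals $I(t)$ with $I(t+\delta)=I(t)+\delta$ as follows. Let $I(t)=\{0\}$ for $|t|\le\delta/8$ and $I(t)=[0,\delta]$ for $|t-\delta/2|\le\delta/8$, and interpolate the endpoints linearly in between. The endpoints are $4$-Lipschitz. Let $\beta$ be the $\delta$-periodic function equal to $t(\delta-t)$ on $[0,\delta]$. Put $Q(x)=\prod_iI(x_i)$ and
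  \[ v(x)=\max_{y\in Q(x)}\Big(h(y)+\sum_i\beta(y_i)\Big). \]

  Fix $W$. Its $i$th side lies in $j\delta+[-\delta/8,5\delta/8]$ or in $j\delta+[3\delta/8,9\delta/8]$ for some integer $j$. On the former, $I$ grows with its left endpoint fixed at $j\delta$, and we take $\varsigma_i=1$. On the latter, $I$ shrinks with its right endpoint fixed at $(j+1)\delta$, and we take $\varsigma_i=-1$. This proves (i).

  For $x\in W$, the boxes $Q(x)$ all lie in one cube of the grid $\delta\mathbb Z^n$, with center $o$, say. There the objective is $h(y)-|y-o|^2+n\delta^2/4$, which is strictly concave. So the maximizer $y=y(x)$ is the unique solution of
  \begin{equation} \label{e:fix}
    y=\Pi_{Q(x)}\big(o+\tfrac12\nabla h(y)\big),
  \end{equation}
  where $\Pi$ denotes nearest point projection. This projection acts coordinatewise, so $|y(x)-y(x')|\le4|x-x'|+\frac12|y(x)-y(x')|$. Thus $y(\cdot)$ is $8$-Lipschitz on every $W$, and hence everywhere. Put $q(x)=\nabla h(y(x))$. The error bounds follow from $|y(x)-x|\le\delta\sqrt n$. Finally, if $\varsigma_iq_i(x)\le-\delta$, then $o_i+q_i(x)/2$ lies at or beyond the fixed endpoint of $I(x_i)$. The same $y$ then solves \eqref{e:fix} on all of $W\cap(x+\RR e_i)$, which proves (ii).
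\end{proof}

Let $Z$ be a standard gaussian vector in $\RR^n$. Part (iii) of the next lemma is a relative of Talagrand's bound on second-order coefficients by first-order ones \cite{Ta96}.

\begin{lem} \label{l:gauss}
  Let $f:\RR^n\to\{0,1\}$ be Borel and non-decreasing in each variable. Put $\alpha=\EE f(Z)$, $p=\EE[f(Z)Z]$ and $A=\EE[f(Z)(ZZ^\top-\mathrm{Id})]$. Then
  \begin{enumerate}[(i)]
    \item $0\le p_i\le\Pr(f\text{ is not constant on }Z+\RR e_i)$;
    \item $|p|\ge\alpha(1-\alpha)/(2\sqrt n)$;
    \item $\|A\|\le2T|p|+2T\sqrt n\,e^{-T^2/2}$ in operator norm, for every $T\ge1$.
  \end{enumerate}
\end{lem}

\begin{proof}
  Let $\varphi$ be the standard normal density. Given the other coordinates, $f$ steps from $0$ to $1$ as $Z_i$ passes a threshold $\tau_i\in[-\infty,\infty]$. Thus $p_i=\EE\varphi(\tau_i)$, which gives (i). The conditional variance of $f$ is at most $\frac12e^{-\tau_i^2/2}\le2\varphi(\tau_i)$. By the Efron--Stein inequality \cite{BLM}, the variance is at most the sum of the expected conditional variances. So $\alpha(1-\alpha)\le2\sum_ip_i$, which gives (ii).

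  For a unit vector $a$, integrating in $Z_i$ gives $(Aa)_i=\EE[\varphi(\tau_i)(a_i\tau_i+U)]$, where $U=\sum_{j\ne i}a_jZ_j$ and $\tau\varphi(\tau)=0$ at $\pm\infty$. Now $|\tau|\varphi(\tau)\le T\varphi(\tau)+T\varphi(T)$, and $\EE[|U|;|U|>T]\le2\varphi(T)$. Hence $|(Aa)_i|\le2Tp_i+3T\varphi(T)$, which gives (iii).
\end{proof}

We now apply randomized smoothing \cite{CRK} to the set $\{v>0\}$.

\begin{lem} \label{l:repair}
  Let $h$ be $1$-smooth and $0<\eta\le1/2$. There is a $\rho$-covered classifier, with $\rho=c\eta/(\sqrt n\log(n/\eta))$, such that $\{h\ge\eta\}\subset M$, $\{h\le-\eta\}\subset N$, and $\langle\nu,\nabla h\rangle\ge-\eta$ on $\Sigma$.
\end{lem}

\begin{proof}
  Take $v,q$ from Lemma \ref{l:stairs} with $\delta=\eta/(10\sqrt n)$. Let $T=C\sqrt{\log(n/\eta)}\ge2$, with $C$ so large that
  \[ \omega:=2T\sqrt n\,e^{-T^2/4}\le\eta/(1000\sqrt n). \]
  Put $\sigma=\delta/(8T)$ and $g(x)=\Pr(v(x+\sigma Z)>0)$. The labels will be $M=\{g>1/2\}$ and $N=\{g<1/2\}$.

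  Fix $x$, and let $W$ be the cube of side $\delta/4$ centered at $x$. Reflect the coordinates so that all $\varsigma_i=1$. Put $X=\Pi_W(x+\sigma Z)$, and let $f(Z)$ be the indicator of $v(X)>0$. Lemma \ref{l:gauss} applies to $f$. We have $X=x+\sigma Z$ except with probability $2ne^{-T^2/2}$. Differentiating the gaussian kernel and using Cauchy--Schwarz, we find that
  \[ |g(x)-\alpha|,\quad |\sigma\nabla g(x)-p|,\quad \|\sigma^2D^2g(x)-A\| \quad\text{are at most }\omega. \]
  If $h(x)\ge\eta$, then $v>0$ on $W$, so $\alpha=1$ and $x\in M$. Likewise $\{h\le-\eta\}\subset N$.

  Suppose that $1/4\le g(x)\le3/4$. Lemma \ref{l:gauss}(ii) gives $|p|\ge1/(11\sqrt n)$, so $\omega\le\eta|p|/90$ and $\nabla g(x)\ne0$. By Lemma \ref{l:gauss}(iii),
  \begin{equation} \label{e:hess}
    \|D^2g(x)\|\le\Lambda|\nabla g(x)|, \qquad \Lambda=3T/\sigma .
  \end{equation}
  Next, $\bar q=\EE q(X)$ satisfies $|\bar q-\nabla h(x)|\le\eta/5$. Each $q_i(X)$ is an $8\sigma$-Lipschitz function of $Z$. By gaussian concentration \cite{BLM}, it exceeds its mean by more than $8\sigma T=\delta$ with probability at most $e^{-T^2/2}$. So if $\bar q_i\le-2\delta$, Lemmas \ref{l:stairs}(ii) and \ref{l:gauss}(i) give $p_i\le e^{-T^2/2}$. Hence $\langle p,\bar q\rangle\ge-2\delta\sqrt n|p|-\omega$, and
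  \[ \langle\sigma\nabla g(x),\nabla h(x)\rangle\ge-\tfrac25\eta|p|-2\omega\ge-\eta|\sigma\nabla g(x)| . \]
  This is the claim about $\nu=\nabla g/|\nabla g|$.

  Finally, let $g(x)=1/2$. Since $|\nabla g|\le1/\sigma$ everywhere, \eqref{e:hess} holds throughout $B(x,1/\Lambda)$. By Gronwall's inequality, $\|D^2g\|\le3\Lambda|\nabla g(x)|$ on that ball. Lemma \ref{l:level} applies with $\rho=1/(3\Lambda)=\delta/(72T^2)$.
\end{proof}

The bound on $\langle\nu,\nabla h\rangle$ is what lets us join the repair to the zero set of $u$ without creating a sharp crease.

\begin{proof}[Proof of Theorem \ref{t:main}(c)]
  Let $u$ be given by Lemma \ref{l:ilmanen}, and say it is $L$-smooth with $L\ge1$. The sets $\{|\nabla u|\le1/2\}$ and $\{|\nabla u|\ge1\}$ are at distance at least $1/(2L)$. The same lemma, rescaled, gives an $L'$-smooth $u_1:\RR^n\to[-1,1]$ equal to $1$ on the first and $-1$ on the second, with $L'\ge1$ absolute. (If the second is empty, take $u_1=1$.) Put $\theta=1/(16L')$ and $h=u+\theta u_1$.

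  Apply Lemma \ref{l:repair} to $h/(2L)$ with $\eta=\theta/(4L)$. We obtain a $\rho_1$-covered classifier, with $\rho_1=c/(\sqrt n\log n)\le1$, whose signed distance $s$ is positive on $\{h\ge\theta/2\}\supset F$ and negative on $\{h\le-\theta/2\}\supset G$. On its boundary, $\langle\nu,\nabla u\rangle\ge-\theta/2-1/16\ge-1/8$.

  Put $\tau=\theta\rho_1/(100L)$. Let $\chi(t)=(t+\tau)^2/(4\tau)$ for $|t|\le\tau$ and $\chi(t)=\max(t,0)$ otherwise, and define
  \[ w=s+\chi(u-s). \]
  Then $0\le w-\max(u,s)\le\tau$, and $w=\max(u,s)$ where $|u-s|\ge\tau$.

  On $F^1$ we have $w\ge u>0$. On $G^1$ we have $u<0$, and either $u_1=-1$ or $u\le-1/8$. In both cases $h\le-\theta$, so $s\le-\theta/(4L)\le-3\tau$. Hence $w=u<0$ if $u\ge-2\tau$, and $w\le-\tau$ otherwise. So the signs of $w$ separate the pair.

  Let $w(x)=0$, so that $-\tau\le\max(u,s)\le0$ at $x$. As $s(x)\le0$, we have $h(x)<\theta/2$. If $u(x)\ge-3\tau$, this forces $u_1(x)<1$, and so $|\nabla u(x)|>1/2$. Consider the ball $B=B(x,\tau/(2L))$. If $|u(x)-s(x)|\ge2\tau$, then $w=u$ on $B$ or $w=s$ on $B$, and $|\nabla w(x)|>1/2$. Otherwise $u(x),s(x)\in[-3\tau,0]$, and Lemma \ref{l:tangent} gives
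  \[ \langle\nabla s(x),\nabla u(x)\rangle\ge-1/8-3L\tau\ge-1/4. \]
  The two gradients then make an angle of at most $2\pi/3$, so their convex combination $\nabla w(x)$ has length at least $1/4$. In every case $\nabla w$ is $C/\tau$-Lipschitz on $B$, by Lemma \ref{l:tangent}. Lemma \ref{l:level} applies with $\rho=c\tau$.
\end{proof}

Observe that $I(-t)=-I(t)$ and that $\beta$ is even. Consequently, every reflection $x_i\mapsto-x_i$ that preserves $F$ and $G$ also preserves the classifier just constructed.

\section{Dimension-Free Coverage} \label{s:finite}

To prove Theorem \ref{t:main}(a), we fill the narrow gaps between the unit balls around $F$ with many balls of a small fixed radius. The difficulty is that new balls create new gaps. We first solve the problem in a low-dimensional copy of the data, where Section \ref{s:general} leaves only gaps of polynomially small width. We then stretch those gaps to unit size using extra dimensions, and carry the resulting balls back to $\RR^n$. Three lemmas prepare this: a criterion for success that survives the journey, the low-dimensional solution, and the stretching.

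Consider a finite indexed family of balls $B(z_i,r_i)$ in a Hilbert space, with $r_i\le1$, and let $0<\gamma\le1/2$. We call the family \emph{$\gamma$-filled} if, whenever a point $p$ is a convex combination of centers $z_i$ that satisfy $|p-z_i|\le r_i+\gamma$, there is a $j$ with $|p-z_j|\le r_j-\gamma$. This condition is related to the convexity defects of \cite{ALS}, and its use below to the double offsets of \cite{CCLT}. A map on an indexed family of points has \emph{error} $\eta$ if it changes each truncated distance $\min(|p-q|,4)$ by at most $\eta$. Errors add under composition.

\begin{lem} \label{l:filled}
  Let a $\gamma$-filled family be given.
  \begin{enumerate}[(i)]
    \item If its centers are moved by a map of error $\eta\le\gamma^2/48$, the new family is $\gamma/2$-filled.
    \item If it lies in $\RR^n$, includes the unit balls around $F$, and misses $G^1$, then a $\gamma/10$-covered classifier separates $(F,G)$.
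  \end{enumerate}
\end{lem}

\begin{proof}
  (i) Write $z'$ for the image of $z$. Let $p'=\sum\lambda_iz_i'$ be a convex combination with $|p'-z_i'|\le r_i+\gamma/2$, and put $p=\sum\lambda_iz_i$. These $z_i$ are within $3$ of one another. For any center $z$ within $3$ of all of them, the identity
  \[ |p-z|^2=\sum_i\lambda_i|z_i-z|^2-\tfrac12\sum_{i,l}\lambda_i\lambda_l|z_i-z_l|^2 \]
  shows that $|p-z|$ and $|p'-z'|$ differ by at most $\sqrt{12\eta}\le\gamma/2$. So $|p-z_i|\le r_i+\gamma$, and there is a $j$ with $|p-z_j|\le r_j-\gamma$. This $z_j$ is within $2$ of each $z_i$, so $|p'-z_j'|\le r_j-\gamma/2$.

  (ii) Put $\rho=\gamma/10$, and let $Y$ be the complement of the union of the balls $B(z_i,r_i+\rho)$. It contains $\{d_G\le1-\rho\}$ and misses $F^{1+\rho}$. Suppose that a point at distance $d<2\rho$ from $Y$ has two nearest points, $2\ell$ apart, with midpoint $x$. Call a center \emph{near} if $|x-z_i|\le r_i+\gamma/2$. No convex combination of near centers is within $\gamma/2$ of $x$. Otherwise $|x-z_j|\le r_j-\gamma/2$ for some $j$, although $d_Y(x)\le\ell<\gamma/5$. So there is a unit vector $e$ with $\langle x-z_i,e\rangle\ge\gamma/2$ for all near centers.

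  Put $x'=x+(\ell^2/\gamma)e$. For near centers, $|x'-z_i|^2\ge|x-z_i|^2+\ell^2\ge(r_i+\rho)^2$ by the parallelogram law. For the others, $|x'-z_i|\ge r_i+\gamma/2-\gamma/25$. Thus $x'\in Y$ and $d_Y(x)\le\ell^2/\gamma$, contradicting \eqref{e:mid}. Lemma \ref{l:reach} now applies.
\end{proof}

The \emph{variance} of a probability measure on $\RR^m$ is its mean squared distance to its mean.

\begin{lem} \label{l:hull}
  Let $F\subset\RR^m$ be finite, $m\ge2$, and let $Y_0$ be the set of means of probability measures on $F$ with variance at most $2$.
  \begin{enumerate}[(i)]
    \item If $z$ is the mean of a probability measure on $F$ with variance at most $2+t$, where $t\ge0$, and $d_F(z)\le1.3$, then $d_{Y_0}(z)\le5t$.
    \item For $0<\eta\le10^{-3}$ there is a compact $Y$ with $Y_0\subset Y\subset\{d_{Y_0}\le2\eta\}$ such that $\reach(Y,y)\ge c\eta/m$ for all $y\in Y$, and $\reach(Y,y)\ge1/100$ if also $d_F(y)\le1.1$.
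  \end{enumerate}
\end{lem}

\begin{proof}
  (i) As $F\subset Y_0$, we may assume that $t\le0.3$. Mix in the point of $F$ nearest to $z$ with weight $\lambda=t/0.3$. The variance becomes at most $(1-\lambda)(2+t)+1.69\lambda\le2$, and the mean moves by at most $1.3\lambda\le5t$.

  (ii) Each point of $O=F^{1.2}\cap Y_0^{0.1}$ has a unique nearest point in the compact set $Y_0$. Indeed, the midpoint of two nearest points $2\ell$ apart would satisfy (i) with $t=\ell^2$, contradicting \eqref{e:mid}.

  Apply the construction of Section \ref{s:general}, scaled by $\eta$, to the sets $Y_0$ and $\{d_{Y_0}\ge2\eta\}$, and let $Y=\overline M$. Lemma \ref{l:tangent} gives the first bound on the reach. Clearly $Y$ contains $Y_1=\{d_{Y_0}\le\eta\}$. If $x\in F^{1.15}$ and $\eta<d_{Y_0}(x)<2\eta$, then $Y_0$ has reach at least $0.04$ at the point nearest to $x$. By \eqref{e:federer}, $x$ is at distance less than $\eta$ from $\{d_{Y_0}\ge2\eta\}$, so $x\in N$. Thus $Y$ and $Y_1$ agree on $F^{1.15}$.

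  Now let $x\notin Y$ be within $1/100$ of a point $y\in Y$ with $d_F(y)\le1.1$. Then $x\in O$. Any nearest point of $Y$ to $x$ lies in $F^{1.15}$, so it is a nearest point of $Y_1$. It therefore lies on the segment from $x$ to its nearest point in $Y_0$, and is unique.
\end{proof}

For the stretching we use Schoenberg's map \cite{Sc38}, $\kappa(x)=e^{i\langle x,Z\rangle}$, with values in $L^2$ regarded as a real Hilbert space. In every dimension,
\[ \langle\kappa(x),\kappa(x')\rangle=e^{-|x-x'|^2/2},\qquad D\kappa(x)\text{ is a linear isometry},\qquad \|D^2\kappa\|\le\sqrt3 . \]
We combine copies of it at dyadic scales, as in Assouad's embedding \cite{As83}, but let the reach select the scale at each point.

\begin{lem} \label{l:stretch}
  There is an absolute $r\in(0,1/200]$ with the following property. Let $Y\subset\RR^m$ be compact, and suppose that $R(y)=\min(1,100\reach(Y,y))$ is at least $R_*>0$ on $Y$. Then there is a $C/R_*$-Lipschitz map $\xi$ from $Y$ to a Hilbert space $\HH'$, with $|\xi|\le1$ and $\xi=0$ where $R=1$, such that $\Xi(y)=(y,\xi(y))$ satisfies the following: the convex hull of any subset of $\Xi(Y)$ of diameter at most $3r$ lies within $r/4$ of $\Xi(Y)$.
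\end{lem}

\begin{proof}
  We will choose $\Lambda\ge1$ large, and then $r\le1/(3\Lambda)$ small. Put $t=\log_2(1/R)$ and $\psi_j=\max(0,1-|t-j|)$ for $j\ge1$, and define
  \[ \xi(y)=\big(\psi_j(y)^2\,\kappa(2^j\Lambda y)\big)_{j\ge1} \]
  in an orthogonal sum of copies of $L^2$. At each point at most two components are non-zero, and they have $2^j\le2/R_*$. Since $R$ is $100$-Lipschitz, $\xi$ is $C\Lambda/R_*$-Lipschitz. Clearly $|\xi|\le1$, and $\xi=0$ where $R=1$. In the rest of the proof, $C$ does not depend on $\Lambda$ or $r$.

  Let $y_0,\dots,y_l\in Y$ satisfy $|\Xi(y_i)-\Xi(y_0)|\le3r$. Put $R_0=R(y_0)$, $\Delta=\max_i|y_i-y_0|/R_0$ and $\psi=\max_j\psi_j(y_0)$. The last maximum is attained at some $j$ with $2^jR_0\ge1/2$. The distance from $\kappa(x)$ to the line spanned by $\kappa(x')$ is $(1-e^{-|x-x'|^2})^{1/2}\ge\frac12\min(1,|x-x'|)$. The $j$th component therefore gives
  \[ \tfrac12\psi^2\min(1,\Lambda\Delta/2)\le3r . \]
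  If $t(y_0)\ge1$, then $\psi\ge1/2$, and so $\Lambda\Delta\le48r$. If $t(y_0)<1$, then $R_0>1/2$, and so $\Delta\le6r$. In both cases $\Lambda\Delta\le2$, $\Delta\le48r$ and $\psi^2\Lambda\Delta\le12r$. Multiplying the last two bounds,
  \[ \psi\Delta\le24r/\sqrt\Lambda . \]

  Let $\bar y=\sum\lambda_iy_i$ be a convex combination, and let $y^*\in Y$ be nearest to it. Then $|y^*-y_i|\le3\Delta R_0$. For small $r$, we have $R\ge R_0/2$ and $|t-t(y_0)|\le C\Delta\le1/2$ at $y^*$ and at each $y_i$. If $\bar y\ne y^*$, let $e$ be the unit vector from $y^*$ toward $\bar y$. By \eqref{e:federer}, $\langle y_i-y^*,e\rangle\le100|y_i-y^*|^2/R_0$. Averaging gives $|\bar y-y^*|\le C\Delta^2R_0$.

  At most three indices $j$ contribute at these points, and each has $2^jR_0\le3$. For them, Taylor's formula gives
  \[ \Big|\sum_i\lambda_i\kappa(2^j\Lambda y_i)-\kappa(2^j\Lambda y^*)\Big|\le C\Lambda^2\Delta^2, \]
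  and $|\psi_j(y_i)^2-\psi_j(y^*)^2|\le C(\psi\Delta+\Delta^2)$. Altogether,
  \[ \Big|\sum_i\lambda_i\Xi(y_i)-\Xi(y^*)\Big|\le C\big(r/\sqrt\Lambda+\Lambda^2r^2\big). \]
  This is at most $r/4$ once $\Lambda$ is large and $r$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(a)]
  Let $(F,G)$ be admissible, and let $S=F\cup G$ have $k\le\exp(c_0n/\log n)$ points, with $c_0\le1$ chosen at the end. Take $r$ from Lemma \ref{l:stretch}, and put $\gamma=r/4$ and $\eta=\gamma^2/400$. These are absolute constants.

  \emph{The low-dimensional copy.} Let $\Phi(x)=b\,\kappa(x/b)$, where $b$ is an absolute constant much larger than $1/\eta$. Then $D\Phi$ is isometric and $\|D^2\Phi\|\le\sqrt3/b$. The distance $|\Phi(x)-\Phi(x')|$ is an increasing function of $|x-x'|$ and tends to it as $b\to\infty$. The Johnson--Lindenstrauss lemma \cite{JL84} provides, for $k$ unit vectors, a linear map into dimension $O(\theta^{-2}\log k)$ that changes their inner products by at most $\theta$. The vectors in $\Phi(S)$ have length $b$. So there is a linear map $J$ into $\RR^m$, with $2\le m\le C\log k$, that changes their inner products by at most $\eta^2/4$. It changes distances on the convex hull of $\Phi(S)$ by at most $\eta$. The sets $F'=J\Phi(F)$ and $G'=J\Phi(G)$ are at distance at least $1.99$.

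  \emph{The balls.} Apply Lemma \ref{l:hull} to $F'$ to get $Y_0$ and $Y$, and Lemma \ref{l:stretch} to get $\Xi$. The mean squared distance from a measure to a point is its variance plus the squared distance from its mean to that point. So each point of $Y_0$ is within $\sqrt2$ of $F'$ and at least $\sqrt{1.99^2-2}>1.4$ from $G'$. Choose a finite $X\subset\Xi(Y)$ that comes within $r/4$ of each point of $\Xi(Y)$. Since $\Xi$ is $Cm$-Lipschitz and $Y$ is covered by $k$ balls of radius $2$, we can arrange that $|X|\le k(Cm)^m$. Identify $\RR^m$ with $\RR^m\times\{0\}$. Each point of $X$ is within $1.8$ of $F'$ and at least $1.3$ from $G'$.

  We claim that the unit balls around $F'$ and the balls of radius $r$ around $X$ form a $\gamma$-filled family. Let $p$ be a convex combination as in the definition. It suffices to show that $p$ is within $r/2$ of $\Xi(Y)$, for then it is within $3r/4=r-\gamma$ of $X$. If only small balls are involved, their centers form a set of diameter at most $2(r+\gamma)\le3r$, and Lemma \ref{l:stretch} applies.

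  Otherwise $d_{F'}(p)\le1+\gamma$. The small centers involved then lie within $1.1$ of $F'$, where $\xi=0$, so $p\in\RR^m$. Replace each of them by a measure on $F'$ of variance at most $2$ whose mean is within $2\eta$ of it, and hence within $2r$ of $p$. Replace each large center by a point mass. The resulting mixture has mean squared distance at most $2+4r^2$ to $p$, and its mean is within $2\eta$ of $p$. By Lemma \ref{l:hull}(i), some $y\in Y_0$ has $|y-p|\le2\eta+20r^2\le r/2$. As $d_{F'}(y)\le1.1$, we have $\Xi(y)=y$. This proves the claim.

  \emph{The return to $\RR^n$.} We move the indexed family consisting of $X$ and the points $J\Phi(a)$, $a\in S$, by three maps.

  First, send $J\Phi(a)$ to $\Phi(a)$. For $(y,\xi)\in X$, choose $\tilde y$ in the convex hull of $\Phi(F)$ with $|J\tilde y-y|\le2\eta$, and send $(y,\xi)$ to $(\tilde y,\xi)\in L^2\oplus\HH'$. This map has error $5\eta$.

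  Second, each resulting point $p$ lies within $2$ of $\Phi(a_p)$ for some $a_p\in S$, where we take $a_p=a$ for $p=\Phi(a)$. Send $p$ to
  \[ (x_p,\;p-\Phi(x_p))\in\RR^n\oplus(L^2\oplus\HH'),\qquad x_p=a_p+D\Phi(a_p)^*\big(p-\Phi(a_p)\big). \]
  If $|a_p-a_q|\ge9$, then $p$ and $q$ are at least $4$ apart both before and after. Otherwise $a_q,x_p,x_q$ lie within $11$ of $a_p$. On that region $\Phi$ and $D\Phi$ are within $C/b$ of an affine isometric embedding and its derivative. For such an embedding, our formula splits a point into its projection on the image and the orthogonal remainder, and so is an isometry. Hence this map has error $C/b\le\eta$. It sends $\Phi(a)$ to $(a,0)$.

  Third, send $(x,\zeta)$ to $x+J'\zeta$, where $J'$ maps the span of the finitely many $\zeta$ into $\RR^n$ and has independent centered gaussian entries of variance $1/n$. For a fixed vector $(x,\zeta)$ the image is distributed as $x+|\zeta|Z/\sqrt n$. By the gaussian and chi-squared tail bounds, its length is within a factor $1\pm\eta/4$ of $|(x,\zeta)|$ except with probability $4e^{-cn}$. Since $\log(k+|X|)\le C\log k\log n\le Cc_0n$, a union bound over all differences gives a map of error $\eta$ when $c_0$ is small.

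  The composite has error $7\eta\le\gamma^2/48$ and returns each $J\Phi(a)$ exactly to $a$. By Lemma \ref{l:filled}(i), we obtain a $\gamma/2$-filled family in $\RR^n$ that includes the unit balls around $F$. Its small centers are at least $1.2$ from $G$, so it misses $G^1$. Lemma \ref{l:filled}(ii) gives a separating classifier that is $\gamma/20$-covered.
\end{proof}

\section{Limits on Refining Robust Classifiers} \label{s:limits}

The regularity class in Theorem \ref{t:main} cannot be raised. Let $F$ be a segment and $G=\{d_F=2\}$, and take a distribution whose classes have exactly these supports. The least risk is zero, so every minimizer contains $F^1$ and misses $G^1\supset\{1<d_F<2\}$. Within $F^2$ its boundary is $\{d_F=1\}$, which is not of class $C^2$.

The construction of Section \ref{s:general} keeps the coordinate reflection symmetries of the data, while that of Section \ref{s:finite} discards them. Our last result shows that this difference is essential. Call a set or a classifier \emph{symmetric} if every reflection $x_i\mapsto-x_i$ preserves it, label by label.

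\begin{thm} \label{t:sym}
  For $64\le j\le n$ there is a symmetric admissible pair in $\RR^n$, with at most $36^j$ points, that no symmetric $4/\sqrt j$-covered classifier separates.
\end{thm}

\begin{proof}
  Regard $\RR^j$ as a coordinate subspace. Let $F=\{\pm2/\sqrt j\}^j$ and $E=\{x\in\RR^j:d_F(x)=2\}$. Since $|x|\le4$ on $E$, a maximal $1/2$-separated subset of $E$ has at most $17^j$ points. Let $G$ be its orbit under the reflections, so that $E\subset G^{1/2}$.

  Suppose that a symmetric classifier separates $(F,G)$ and is $\rho$-covered, where $\rho=4/\sqrt j\le1/2$. Every point of $\overline M$ is more than $1/2$ from $E$. Among the points of $\overline M\cap\RR^j\cap F^2$, choose $x$ with the fewest non-zero coordinates. Suppose that $0<|x_i|<\rho$ for some $i$, and obtain $x'$ by setting that coordinate to zero. By Lemma \ref{l:tangent}, $x'$ has a unique nearest point $x''\in\overline M$. Every reflection that fixes $x'$ fixes $x''$, so $x''\in\RR^j$ has fewer non-zero coordinates than $x$. Since $|x-x''|<1$, the segment $[x,x'']$ misses $E$, and so $x''\in F^2$. This contradicts the choice of $x$.

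  Hence each coordinate of $x$ is zero or at least $4/\sqrt j$ in absolute value. Each of the first $j$ is then at least $2/\sqrt j$ from $\pm2/\sqrt j$. So $d_F(x)\ge2$, a contradiction.
\end{proof}

Taking $j=n$ shows that the bound of Section \ref{s:general} is optimal, up to the factor $\log n$, among symmetric classifiers. Taking $j$ to be a small multiple of $n/\log n$ gives a training set for which some optimal classifier has coverage $c\eps$, while every symmetric optimal classifier has coverage $O(\eps\sqrt{\log n/n})$.

\section{Conclusion} \label{s:conclusion}

Optimal robustness can be combined with explanations of uniform size on both sides of the decision boundary. Their radius is a dimension-free fraction of $\eps$ for training sets of up to nearly exponential size, and the best fraction in the plane is $\sqrt2-1$. For arbitrary distributions in high dimension, we have determined the order of the radius, up to a logarithm, only among symmetric classifiers. We do not know whether a dimension-free radius is possible for every distribution once symmetry is given up.

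\end{document}
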